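\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Dx}{D^{\mathsf{x}}}
\newcommand{\Univ}{\mathcal{U}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Undef}{\mathsf{u}}
\newcommand{\Ans}{\mathsf{ans}}
\newcommand{\NF}{\mathsf{NF}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Ground}{\mathsf{ground}}
\newcommand{\Head}{\mathsf{head}}
\newcommand{\Body}{\mathsf{body}}
\newcommand{\Neg}{\mathsf{neg}}
\newcommand{\toggle}{\mathbin{\triangle}}
\newcommand{\pos}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Direct Proof of the Causal Game Normal Form\\ for Datalog with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

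\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Thapa showed that, for a fixed safe Datalog program with negation, a Boolean query over a database with mutable facts can be compiled in polynomial time into a win--move game. The game has one mutable move per mutable fact, and its value equals the three-valued well-founded answer after every set of insertions and deletions. The original proof applies the total-game normal form of Flum, Kubierschky, and Lud\"ascher twice, compiles the move conditions into circuits, and recombines the two games. We prove the theorem from the definition of the well-founded semantics by one short induction. We arrange the usual evaluation game in a ring with an odd number of layers, so that one turn around the ring performs one step of the alternating fixpoint. The number of positions and moves is at most quadratic in the size of the ground instance.

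\section{Introduction}\label{sec:introduction}
To ask which facts cause a query answer is to compare the answers on many neighbouring databases. A translation of the query is suitable for this purpose if it preserves the answer on all of them and turns each changed fact into exactly one change. Under the well-founded semantics (WFS)~\cite{vrs}, there are three answers to preserve: true ($\top$), false ($\bot$), and undefined ($\Undef$). Thapa's game normal form~\cite[Theorem~9]{thapa} provides such a translation from every fixed safe Datalog program with negation to the program $\Pi_{\Win}$ with the single rule
\[
 \Win(x)\leftarrow\Move(x,y),\neg\Win(y).
\]
This rule describes two players who alternately follow the edges of a graph, where a player who cannot move loses. The values $\top$, $\bot$, and $\Undef$ correspond to won, lost, and drawn positions.

The natural candidate for the translation is the \emph{evaluation game}. One player defends an atom by naming a rule for it, the other challenges a literal in the body, and the roles are exchanged at a negation. Positive recursion makes this translation incorrect.

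\begin{example}\label{ex:intro}
Let $a$ and $b$ be mutable facts, and let the query $q$ be defined by
\[
 r_1:\ q\leftarrow q,\qquad r_2:\ q\leftarrow a,\neg q,\qquad r_3:\ q\leftarrow b.
\]
The WFS is computed through stages $X_0,X_1,\ldots$ that alternately underestimate and overestimate the true atoms. The table records whether $q$ belongs to these stages.
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Facts present & $q\in X_j$ for $j=0,1,2,\ldots$ & Value of $q$ & Evaluation game\\
\hline
None & $0,0,0,0,0,\ldots$ & $\bot$ & drawn\\
Only $a$ & $0,1,0,1,0,\ldots$ & $\Undef$ & drawn\\
$b$, with or without $a$ & $0,1,1,1,1,\ldots$ & $\top$ & won\\
\hline
\end{tabular}
\end{center}
In the first row the defender escapes defeat by naming $r_1$ forever.
\end{example}

We give each position a level. Naming a rule lowers the level by one, and an atom at level zero cannot be defended. A negative literal is carried down to level zero, and play then restarts from its atom at the top level. Carrying it all the way down is what makes the proof short. If there are $n$ atoms, every passage from the top level back to the top level takes exactly $2n+1$ moves. Consequently, $2n+1$ stages of the game compute one stage of the program. Since $2n+1$ is odd, underestimates correspond to underestimates and overestimates to overestimates, and all three values are preserved together.

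\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}
\item \textbf{Direct proof.} We obtain all the guarantees of~\cite[Theorem~9]{thapa}, for every fixed safe normal program, from a different game with four kinds of fixed moves. The proof uses no earlier normal form and no analysis of strategies (Section~\ref{sec:normal-form}, Theorem~\ref{thm:main}, and Appendix~\ref{app:proof}).
\item \textbf{Stages and size.} The same argument shows that the game reproduces each stage of the alternating fixpoint, for all atoms at once. It has $O(nm)$ positions and moves when the ground instance has $n$ atoms and $m$ atom occurrences (Theorem~\ref{thm:main} and Eq.~\eqref{eq:simulation}).
\end{enumerate}

\section*{Related Work}
Flum, Kubierschky, and Lud\"ascher~\cite{fkl} prove that every well-founded Datalog query on finite structures is expressible by a draw-free game with quantifier-free definable moves. This answered a question of Abiteboul, Hull, and Vianu. Thapa~\cite[Appendix~B]{thapa} pads the program and its domain, and applies their result separately to the true and to the false answers. The proof then converts the move definitions into circuits and the circuits into games, replaces each conditional move by a gadget, and adds five positions that recover the undefined value. We need none of these steps. The causal normal form requires only that the game be \emph{computable} in polynomial time, so its positions may carry a counter. We do not reprove the definability result of~\cite{fkl}. From~\cite{thapa} we take the setting, the statement, and the input positions $p_\tau$.

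The evaluation game goes back to van Emden~\cite{emden} for positive programs. Galanaki, Rondogiannis, and Wadge~\cite{grw} extend it to the WFS with a payoff that distinguishes between kinds of infinite play, a distinction that $\Pi_{\Win}$ does not make. K\"ohler, Lud\"ascher, and Zinn~\cite[Section~3.1]{klz} present it as a win--move game for nonrecursive programs, with one move for each present input fact. Our game is a layered variant of theirs.

Bounding recursion by levels is also an established idea. Clocks appear in games for infinite logic programs~\cite{grw-clock} and for the modal $\mu$-calculus~\cite{hkr}. Janhunen~\cite{janhunen} removes positive body atoms under the stable semantics by level numberings, and Lehtonen et al.~\cite{lruw} remove circular derivations in assumption-based argumentation by indexed copies of atoms. Closest to our setting, Thapa and Staab~\cite[Section~6]{ts} unroll a \emph{stratified} program into a Boolean circuit with one input per mutable fact. To extend that route to the WFS, one would also unroll the alternation and then add a component that produces draws. We unroll only the least model of the reduct and close the layers into a ring. The win--move rule then supplies both the alternation and the draws.

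\section{Preliminaries}\label{sec:preliminaries}
\paragraph*{Datalog with Negation.}
A literal is a function-free atom $A$ or its default negation $\neg A$. A normal rule $r$ consists of an atom $\Head(r)$ and a finite set $\Body(r)$ of literals. It is safe if each of its variables occurs in a positive body literal. Predicates are either extensional or intensional, and a normal Datalog program is a finite set of normal rules with intensional heads. We identify a fact with the ground rule that has this fact as its head and an empty body.

\paragraph*{Well-Founded Semantics.}
Let $Q$ be a finite set of ground normal rules, and let $B$ be a finite set of ground atoms that includes those of $Q$. For $X,Z\subseteq B$, put $\Neg(X)=\{\neg A\mid A\in B\setminus X\}$ and
\[
 T_{Q,X}(Z)=\{\Head(r)\mid r\in Q,\ \Body(r)\subseteq Z\cup\Neg(X)\}.
\]
This is the immediate-consequence operator of the reduct of $Q$ by $X$. It is monotone in $Z$, so its iteration from $\varnothing$ reaches the least model of the reduct within $|B|$ steps. That model is therefore
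\begin{equation}\label{eq:reduct}
 g_Q(X)=T_{Q,X}^{|B|}(\varnothing).
\end{equation}
As in~\cite{thapa}, we define the WFS by the alternating fixpoint~\cite{vg}. The \emph{stages} of $Q$ are $X_0=\varnothing$ and $X_{j+1}=g_Q(X_j)$. They do not depend on the choice of $B$. Since $g_Q$ reverses inclusions, the even stages increase to a limit $K$, and the odd stages decrease to a limit $U\supseteq K$. An atom is true if it lies in $K$, false if it lies outside $U$, and undefined otherwise.

\paragraph*{Games.}
We write $v\to w$ for the fact $\Move(v,w)$ and call $w$ a successor of the position $v$. A position without successors is terminal. Take a finite set of moves together with the ground instances of $\Pi_{\Win}$ over any finite domain that contains their endpoints. Let $Y_t$ be the set of positions $v$ such that $\Win(v)$ lies in stage $t$. For this program, the definition of the stages reads
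\begin{equation}\label{eq:game}
 Y_0=\varnothing,\qquad Y_{t+1}=\{v\mid v\text{ has a successor outside }Y_t\}.
\end{equation}
The proof uses nothing else about games.

\paragraph*{Intervention Instances.}
We use the instances of~\cite[Definition~3]{thapa}.
\begin{definition}\label{def:instance}
An \emph{intervention instance} $I=(\Pi,\Dx,\Univ,E,q)$ consists of a safe normal Datalog program $\Pi$, disjoint finite sets $\Dx$ and $\Univ$ of \emph{fixed} and \emph{mutable} extensional facts, an \emph{observed state} $E\subseteq\Univ$, and a ground intensional atom $q$.
\end{definition}
Let $A_I$ be the set of constants in $I$, or a singleton if there are none. Let $\Ground(\Pi,A_I)$ be the set of ground instances of the rules over $A_I$. For a \emph{state} $F\subseteq\Univ$, the answer $\Ans_I(F)\in\{\top,\bot,\Undef\}$ is the value of $q$ in $\Ground(\Pi,A_I)\cup\Dx\cup F$.

Let $b=\Ans_I(E)$ and $c\ne b$, and write $\toggle$ for symmetric difference. A set $\Delta\subseteq\Univ$ is a \emph{$c$-intervention} if $\Ans_I(E\toggle\Delta)=c$. A set $\Gamma\subseteq\Univ\setminus\{\tau\}$ is a \emph{$b\to c$ contingency} for $\tau\in\Univ$ if $\Ans_I(E\toggle\Gamma)=b$ and $\Gamma\cup\{\tau\}$ is a $c$-intervention. The corresponding \emph{responsibility} of $\tau$ is $1/(1+k)$ for the least size $k$ of such a contingency, and zero if there is none.

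\section{Game Normal Form}\label{sec:normal-form}
Fix $I=(\Pi,\Dx,\Univ,E,q)$ and put $P=\Ground(\Pi,A_I)\cup\Dx$, so that the ground program at state $F$ is $P\cup F$. Let $B$ be the set of atoms occurring in $P$, $\Univ$, or $q$. Let $m$ be the number of these occurrences, let $n=|B|\ge1$, and let $L$ be the set of literals over $B$.

\paragraph*{Game Positions and Moves.}
To carry negative literals between levels, we use the formal \emph{copy rules}
\[
 C=\{\neg A\leftarrow\neg A\mid A\in B\}.
\]
A copy rule has head $\neg A$ and body $\{\neg A\}$, and serves only to name positions and moves. Put $R=P\cup\Univ\cup C$. This union is disjoint, because the heads of $\Pi$ are intensional atoms and $\Dx\cap\Univ=\varnothing$.

There is a literal position $\pos{\ell}{i}$ for $\ell\in L$ and $0\le i\le n$, a rule position $[r,i]$ for $r\in R$ and $0\le i<n$, an input position $p_\tau$ for $\tau\in\Univ$, and a terminal $z$. The fixed moves are the following, where $0\le i<n$:
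\begin{align}
 \pos{\Head(r)}{i+1}&\to[r,i] && (r\in R), \tag{M1}\label{m1}\\
 [r,i]&\to\pos{\ell}{i} && (r\in R,\ \ell\in\Body(r)), \tag{M2}\label{m2}\\
 [\tau,i]&\to p_\tau && (\tau\in\Univ), \tag{M3}\label{m3}\\
 \pos{\neg A}{0}&\to\pos{A}{n} && (A\in B). \tag{M4}\label{m4}
\end{align}
For $\tau\in\Univ$, the mutable move $\eta(\tau)$ is $p_\tau\to z$. We write $\eta[F]$ for the image of $F\subseteq\Univ$.

\paragraph*{Query Position.}
Let $s=\pos{q}{n}$, and let $D^{\mathsf g}$ be the set of fixed moves. The compiled instance is
\[
 \NF(I)=(\Pi_{\Win},\,D^{\mathsf g},\,\eta[\Univ],\,\eta[E],\,\Win(s)).
\]

\begin{theorem}[{cf.~\cite[Theorem~9]{thapa}}]\label{thm:main}
Fix a safe normal Datalog program $\Pi$. Given an intervention instance $I=(\Pi,\Dx,\Univ,E,q)$, one can compute $\NF(I)$ and $\eta$ in polynomial time, and the following statements hold.
\begin{enumerate}
\item The map $\eta$ is a bijection from $\Univ$ to the mutable moves, and it sends $E$ to the observed state of $\NF(I)$. All other moves are fixed. Each $\eta(\tau)$ ends at a terminal and is the only possible move from its source.
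\item For every $F\subseteq\Univ$, $\ \Ans_I(F)=\Ans_{\NF(I)}(\eta[F])$.
\item The game has $O(nm)$ positions and moves.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Let $X$ be the set of atoms whose positions at level $n$ belong to some given stage of the game. One stage later, level zero holds $\Neg(X)$, by~\eqref{m4}. Every two further stages copy $\Neg(X)$ to the next level and apply $T_{P\cup F,X}$ once. After $2n+1$ stages, the atoms at level $n$ are thus $g_{P\cup F}(X)$. Hence stage $j$ of the program appears in stage $(2n+1)j$ of the game, and these two indices have the same parity. Appendix~\ref{app:proof} gives the complete proof.
\end{proof}

The causal consequences drawn in~\cite{thapa} follow at once. The bijection $\eta$ preserves cardinalities and symmetric differences, and by Theorem~\ref{thm:main} it preserves answers. At every observed state, it therefore matches the $c$-interventions of the two instances, and it matches the $b\to c$ contingencies for $\tau$ with those for $\eta(\tau)$. Minimum sizes, minimizers, and responsibilities correspond for all six transitions.

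\begin{example}
In Example~\ref{ex:intro}, $n=3$ and $s=\pos{q}{3}$. At the empty state, all positions $\pos{a}{i}$ and $\pos{b}{i}$ are lost, so naming $r_2$ or $r_3$ loses. Naming $r_1$ three times leaves the defender at the terminal $\pos{q}{0}$. Thus $s$ is lost, as required. At the state $\{a\}$, the position $\pos{a}{2}$ is won. With $r_0$ denoting the copy rule for $\neg q$, the players draw along the cycle of length seven
\[
 s\to[r_2,2]\to\pos{\neg q}{2}\to[r_0,1]\to\pos{\neg q}{1}\to[r_0,0]\to\pos{\neg q}{0}\to s.
\]
If $b$ is present, then $\pos{b}{2}$ is won, $[r_3,2]$ is lost, and $s$ is won.
\end{example}

\section{Conclusion and Outlook}
We have derived the causal game normal form for a fixed safe program directly from the alternating fixpoint. Levels account for positive recursion, and a ring of odd length accounts for recursion through negation. Undefined answers need no separate treatment, since an atom that oscillates in the program also oscillates in the game.

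The construction makes $n$ copies of each ground rule. The proof works with any smaller number of levels at which Eq.~\eqref{eq:reduct} still holds for every state and every reduct. It leaves open whether a subquadratic game can be computed for arbitrary ground instances.

\appendix
\section*{Appendix}
\section{Game Normal Form}\label{app:proof}

\subsection{One turn around the ring}
Fix a state $F\subseteq\Univ$. Let $Y_0,Y_1,\ldots$ be the sets~\eqref{eq:game} for the moves $D^{\mathsf g}\cup\eta[F]$, and let
\[
 S_t^i=\{\ell\in L\mid\pos{\ell}{i}\in Y_t\}
\]
be the set of literals held at level $i$ in stage $t$.

\begin{lemma}\label{lem:turn}
Let $t\in\Nat$, $X=S_t^n\cap B$, and $T=T_{P\cup F,X}$. For $0\le i\le n$,
\[
 S_{t+2i+1}^{i}=T^i(\varnothing)\cup\Neg(X).
\]
\end{lemma}

\begin{proof}
We use induction on $i$. For $A\in B$, the position $\pos{A}{0}$ is terminal, and the only successor of $\pos{\neg A}{0}$ is $\pos{A}{n}$. Thus~\eqref{eq:game} gives $S_{t+1}^0=\Neg(X)$.

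Assume the claim for some $i<n$, and put $k=t+2i+1\ge1$. The terminal $z$ is not in $Y_{k-1}$, so $p_\tau\in Y_k$ exactly when $\tau\in F$. A rule position lies outside $Y_{k+1}$ exactly when all its successors lie in $Y_k$. By~\eqref{m2} and~\eqref{m3},
\[
 [r,i]\notin Y_{k+1}\iff r\in P\cup F\cup C\ \text{ and }\ \Body(r)\subseteq S_k^i.
\]
Applying~\eqref{eq:game} to the moves~\eqref{m1} and substituting the induction hypothesis gives
\[
 S_{k+2}^{i+1}=\{\Head(r)\mid r\in P\cup F\cup C,\ \Body(r)\subseteq T^i(\varnothing)\cup\Neg(X)\}.
\]
The rules of $P\cup F$ contribute $T^{i+1}(\varnothing)$, and the copy rules contribute $\Neg(X)$.
\end{proof}

\subsection{Compilation and preservation}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\leavevmode
\begin{enumerate}
\item \emph{Mutable moves.} The positions $p_\tau$ are distinct, and no fixed move leaves $p_\tau$ or $z$. The first statement now follows from the definition of $\NF(I)$.

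\item \emph{Query values.} Fix $F\subseteq\Univ$, let $X_0,X_1,\ldots$ be the stages of $P\cup F$, and put $d=2n+1$. Lemma~\ref{lem:turn} with $i=n$ and Eq.~\eqref{eq:reduct} give $S_{t+d}^n\cap B=g_{P\cup F}(S_t^n\cap B)$ for every $t$. Since $S_0^n=\varnothing=X_0$, it follows that
\begin{equation}\label{eq:simulation}
 A\in X_j\iff\pos{A}{n}\in Y_{dj}\qquad(A\in B,\ j\in\Nat).
\end{equation}
Choose an even $j$ from which the even and odd subsequences of both $(X_t)$ and $(Y_t)$ are constant. As $d$ is odd, $dj$ is even and $d(j+1)$ is odd, and both are at least $j$. Hence
\begin{align*}
 q\text{ is true}&\iff q\in X_j\iff s\in Y_{dj}\iff\Win(s)\text{ is true},\\
 q\text{ is false}&\iff q\notin X_{j+1}\iff s\notin Y_{d(j+1)}\iff\Win(s)\text{ is false}.
\end{align*}
In the remaining case both atoms are undefined.

\item \emph{Size and time.} The rules of $R$ contain at most $m+2n\le3m$ literal occurrences. Each of the $n+1$ levels therefore contributes $O(m)$ positions and moves, and so do the inputs. If each rule of $\Pi$ has at most $v$ variables, then $\Ground(\Pi,A_I)$ has at most $|\Pi|\,|A_I|^v$ rules. For fixed $\Pi$, the numbers $n\le m$ are thus polynomial in the input length, and the ground rules, the moves, and $\eta$ can be listed in polynomial time.\qedhere
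\end{enumerate}
\end{proof}

\end{document}
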